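# Exact Wasserstein Asymptotics for Empirical Measures of Markov Chains without Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary, $L^2$-exponentially ergodic Markov chain, and an observable with values in any Polish space, we compare the Wasserstein error of the empirical measure with that of i.i.d. samples. We assume that the i.i.d. error is non-parametric (for $\mathbb W_1$, of larger order than $n^{-1/2}$) and satisfies a quantization condition, which holds for polynomial rates with logarithmic corrections. For $\mathbb W_1$, the ratio of the two errors tends to $1$ for all such observables if and only if the chain does not cluster, that is, $\mathbb P(X_1\in A\mid X_0\in A)\to0$ uniformly as the stationary measure of $A$ tends to $0$. For $\mathbb W_p$, $1<p<\infty$, the ratio tends to $1$ when the transition operator is compact. For chains with transition densities, compactness is again equivalent to the absence of clustering. Applications include the exact constant in the sliced Wasserstein distance for compact chains with Gaussian invariant law. A companion estimate for Hilbert–Schmidt chains covers partially dissipative SPDEs with additive noise, sampled with a large enough time step.

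## 1 Introduction

Let $(M,\rho)$ be a Polish space and $p\in[1,\infty)$. On the set $\mathscr P_p(M)$ of probability measures with finite $p$-th moment, consider
$$\mathbb W_p(\alpha,\beta):=\inf_{\pi}\Big(\int\rho^p\,d\pi\Big)^{1/p},$$
where $\pi$ runs over the couplings of $\alpha$ and $\beta$.

For the empirical measure $\hat\mu_n$ of $n$ i.i.d. samples from $\mu$, the order of $\mathbb W_p(\hat\mu_n,\mu)$ is known in many situations [AKT, BL, FG]. In several of them the leading constant is known to exist:

- for the normalized volume on a closed connected Riemannian surface [AST],
$$\lim_{n\to\infty}\frac n{\log n}\,\mathbb E\big[\mathbb W_2(\hat\mu_n,\mu)^2\big]=\frac{\mathrm{Vol}(M)}{4\pi};\tag{1.1}$$
- for the uniform law on $[0,1]^d$, $d\ge3$ [GT],
$$\lim_{n\to\infty}n^{p/d}\,\mathbb E\big[\mathbb W_p(\hat\mu_n,\mu)^p\big]=c_{p,d}\in(0,\infty);\tag{1.2}$$
- for the standard normal law on $\mathbb R$ [BF],
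$$\lim_{n\to\infty}\frac n{\log\log n}\,\mathbb E\big[\mathbb W_2(\hat\mu_n,\mu)^2\big]=1.\tag{1.3}$$

For the empirical measure $\tilde\mu_n$ of a Markov chain, the general results are upper bounds whose constants grow with the mixing time; see [BLG, FG], and [PP] for continuous time. On surfaces, Borda [Bo] obtains the order in (1.1) with a constant depending on the $\beta$-mixing coefficients. Clozeau and Mattesini [CM] approximate the optimal plan there for correlated samples.

Wang [W26] studies Markov processes on a Banach space in the sliced Wasserstein distance, which averages over linear observables $\theta$. He points out that i.i.d. results cannot be quoted in this setting, and neither can results on Markov processes, since $\theta(X_k)$ is in general not Markovian. For a Gaussian invariant law, he bounds the mean squared sliced distance by a multiple of $(\log n)^2/n$, and of $(\log n)/n$ for the Ornstein–Uhlenbeck process.

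We ask how much the dependence actually costs. For the average of a single function, it multiplies the asymptotic variance by the integrated autocorrelation time. We show that for $L^2$-exponentially ergodic chains with compact transition operator, in the non-parametric regime and under a quantization condition, it costs nothing to leading order. In particular (1.1)–(1.3) hold for such chains with the same constants, however small the spectral gap is. The i.i.d. constant need not be known, or even exist. For $\mathbb W_1$ we determine exactly which exponentially ergodic chains have this property.

The proof couples the chain with i.i.d. samples through a common Poisson vector. This is a form of Meyer's time change [M] and of the soft local times of Popov and Teixeira [PT]. In [BGP], soft local times were used to compare i.i.d. sequences with chains whose transition densities are uniformly close to $1$. Under our assumptions the number of uncoupled points is only $o(n)$, and transporting them directly can cost far more than the error being estimated. The main work is to show, with no geometric assumption on $M$, that they are nevertheless negligible.

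Section 2 states the results. Section 3 proves a stability estimate for optimal matching, and Section 4 applies it to the coupling. Section 5 treats necessity. Section 6 gives the applications to the sliced distance and to SPDEs.

## 2 Main results

Let $(X_k)_{k\ge0}$ be a stationary Markov chain on a Polish space $E$, with transition operator $P$ and invariant law $\mu$. Let $(\hat X_k)_{k\ge0}$ be i.i.d. with law $\mu$, and put
$$\tilde\mu_n:=\frac1n\sum_{k=1}^n\delta_{X_k},\qquad\hat\mu_n:=\frac1n\sum_{k=1}^n\delta_{\hat X_k}.$$
For a measurable map $\theta$ from $E$ to a Polish space $(M,\rho)$, write $\alpha^\theta:=\alpha\circ\theta^{-1}$. We call $\theta$ an *observable* if $\nu:=\mu^\theta$ belongs to $\mathscr P_p(M)$ and is not a Dirac measure. Define
$$w_n:=\big(\mathbb E\,\mathbb W_p(\hat\mu_n^\theta,\nu)^p\big)^{1/p},\qquad\tilde w_n:=\big(\mathbb E\,\mathbb W_p(\tilde\mu_n^\theta,\nu)^p\big)^{1/p},$$
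$$d_n:=\inf\big(\mathbb E\,\mathbb W_p(\tilde\mu_n^\theta,\hat\mu_n^\theta)^p\big)^{1/p},\qquad e_N:=\inf_{x_1,\dots,x_N\in M}\mathbb W_p\Big(\frac1N\sum_{i=1}^N\delta_{x_i},\nu\Big),$$
where the infimum in $d_n$ is over all couplings of the two sequences. Then
$$|\tilde w_n-w_n|\le d_n,\qquad e_n\le w_n\wedge\tilde w_n.\tag{2.1}$$
Let $P^\theta:L^2(\nu)\to L^2(\mu)$ be given by $P^\theta f:=P(f\circ\theta)$. It is compact whenever $P$ is compact on $L^2(\mu)$.

We use two conditions on the chain.

**$(A_1)$** There exist $c_0,\kappa_0>0$ such that $\|P^k-\mu\|_{L^2(\mu)\to L^2(\mu)}\le c_0e^{-\kappa_0k}$ for $k\ge1$.

**$(A_2)$** (No clustering.) $\psi(\delta):=\sup_{0<\mu(A)\le\delta}\mathbb P(X_1\in A\mid X_0\in A)\to0$ as $\delta\to0$, with $\sup\emptyset=0$.

The next two conditions involve only $(M,\rho,\nu)$ and $p$. Write $\nu_A:=\nu(\cdot\mid A)$.

**$(B_1)$** (Non-parametric regime.) For every Borel set $A$ with $\nu(A)>0$,
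$$\mathbb W_p\big(\nu+n^{-1/2}(\nu_A-\nu),\ \nu\big)=o(w_n).$$

**$(B_2)$** (Quantization.) $\inf_{K\in\mathbb N}\limsup_{n\to\infty}e_{Kn}/w_n=0$.

**Theorem 2.1.** *Assume $(A_1)$ and $(B_1)$. Assume also that $P^\theta$ is compact, or that $p=1$ and $(A_2)$ holds.*

1. *For every $K\in\mathbb N$, $d_n\le2e_{Kn}+o(w_n)$. In particular, all limit points of $\tilde w_n/w_n$ lie in $[1/3,3]$.*
2. *If $(B_2)$ holds as well, then $d_n=o(w_n)$, and hence*
$$\lim_{n\to\infty}\tilde w_n/w_n=1.\tag{2.2}$$

The conditions $(A_2)$ and $(B_1)$ cannot be weakened.

**Theorem 2.2.**

1. *Assume $(A_1)$ and let $p=1$. Then (2.2) holds for every observable satisfying $(B_1)$ and $(B_2)$ if and only if $(A_2)$ holds.*
2. *Assume $(A_1)$, and that $P(x,\cdot)\ll\mu$ for $\mu$-a.e. $x$. The following are equivalent: $(A_2)$; compactness of $P$ on $L^2(\mu)$; the validity of (2.2) for every $p\in[1,\infty)$ and every observable satisfying $(B_1)$ and $(B_2)$.*
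3. *Suppose that $\nu$ violates $(B_1)$. For any $C>0$ there is a $\nu$-reversible chain on $M$, with transition operator of rank two and satisfying $(A_1)$, such that $\limsup_n\tilde w_n/w_n>C$ for $\theta=\mathrm{id}$.*

Condition $(B_2)$ typically fails in infinite dimensions. There the following simpler consequence of the coupling applies.

**Theorem 2.3.** *Assume $(A_1)$, and let $P^\theta$ be Hilbert–Schmidt and $\nu\in\mathscr P_{2p}(M)$. There is $C=C(p,c_0,\kappa_0)$ such that for any $o\in M$,*
$$d_n^p\le C\,\|P^\theta\|_{HS}\ \nu\big(\rho(o,\cdot)^{2p}\big)^{1/2}\,n^{-1/2},\qquad n\ge1.$$
*Hence (2.2) holds if $\sqrt n\,w_n^p\to\infty$.*

**Remark 2.1.** (a) For $p=1$, $(B_1)$ is equivalent to $\sqrt n\,w_n\to\infty$. For general $p$, it follows by convexity from $\sqrt n\,w_n^p\to\infty$. It also follows from $\sqrt n\,w_n\to\infty$ if
$$\mathbb W_p(f\nu,\nu)\le C\|f-1\|_\infty\quad\text{for all probability densities }f.\tag{2.3}$$

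(b) Since $e_N\le w_N$, condition $(B_2)$ holds when $w_n$ is comparable to $n^{-a}$ times a slowly varying sequence, for some $a>0$.

(c) By Hölder's inequality, $(A_2)$ holds if $P$ is bounded from $L^2(\mu)$ to $L^q(\mu)$ for some $q>2$. So it holds for every skeleton of a hypercontractive semigroup, even one with singular transition kernels. It fails for lazy chains with non-atomic $\mu$.

(d) We do not know whether (2.2) always holds without $(B_2)$, or whether $(A_2)$ alone suffices for $p>1$. Continuous-time occupation measures can converge at a faster order, and are not treated here.

## 3 A stability estimate for optimal matching

The function $\mathbb W_p^p$ is jointly convex. In particular, for $c\in(0,1]$,
$$\mathbb W_p(\alpha,c\alpha+(1-c)\beta)\le(1-c)^{1/p}\,\mathbb W_p(\alpha,\beta)\le(1-c/p)\,\mathbb W_p(\alpha,\beta).$$
So the triangle inequality gives
$$\mathbb W_p(\alpha,\beta)\le\frac pc\,\mathbb W_p\big(c\alpha+(1-c)\beta,\ \beta\big).\tag{3.1}$$

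In the rest of this section, $\rho$ is a pseudo-metric on $[N]=\{1,\dots,N\}$, and $u$ is the uniform law. Constants depend only on $p$, and on $q$ where indicated. We identify measures with vectors $z\in\mathbb R^N$. We write $z(B)=\sum_{i\in B}z_i$, $\bar z=z([N])/N$, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ for the Euclidean norm. Let $G$ be a standard Gaussian vector in $\mathbb R^N$. For $y,y'\ge0$ of equal mass, let $\mathcal T(y,y')$ be the minimal cost of transporting $y$ to $y'$ with cost function $\rho^p$.

Fix $r>0$ such that the empirical measure $\hat u_N$ of $N$ i.i.d. samples from $u$ satisfies
$$\mathbb E\,\mathbb W_p(\hat u_N,u)^p\le r^p.\tag{3.2}$$
We define a seminorm on $\mathbb R^N$ which vanishes at $\mathbf 1$. For $p=1$, let
$$\|z\|:=\frac1{Nr}\sup\big\{\langle f,z-\bar z\mathbf 1\rangle:\ f\text{ is 1-Lipschitz}\big\}.$$
For $p>1$, let $\mathcal B$ be the compact convex set of probability measures $\alpha$ with $\mathbb W_p(\alpha,u)\le r$, and let
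$$\|z\|:=\min\big\{t\ge0:\ z-\bar z\mathbf 1\in tN(\mathcal B-\mathcal B)\big\}.$$

**Lemma 3.1.** *For $y,y'\ge0$ of equal mass,*
$$\|y-y'\|\le|y'|_\infty+\frac{\mathcal T(y,y')}{Nr^p}.\tag{3.3}$$
*For probability measures $\alpha,\beta$ and $t:=\|N(\alpha-\beta)\|$,*
$$\mathbb W_p(\alpha,\beta)\le2p\,(t+t^{1/p})\big(r+\mathbb W_p(\beta,u)\big).\tag{3.4}$$

*Proof.* For $p=1$ both claims follow from Kantorovich duality. Let $p>1$, and let $s$ be the right side of (3.3). Then $\alpha:=u+(y-y')/(sN)$ is a probability measure, and $\mathbb W_p(\alpha,u)^p\le\mathcal T(y,y')/(sN)\le r^p$. This proves (3.3).

For (3.4), write $\alpha-\beta=t(\alpha'-\beta')$ with $\alpha',\beta'\in\mathcal B$, and let $c=1/(1+t)$. Then $c\alpha+(1-c)\beta'=c\beta+(1-c)\alpha'$. Passing through this measure, we get
$$\mathbb W_p\big(c\alpha+(1-c)\beta,\beta\big)\le(1-c)^{1/p}\big(\mathbb W_p(\beta,\beta')+\mathbb W_p(\alpha',\beta)\big)\le2(1-c)^{1/p}\big(r+\mathbb W_p(\beta,u)\big).$$
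Now apply (3.1) and $c^{-1}(1-c)^{1/p}\le t+t^{1/p}$. ∎

The assumption (3.2) has the following geometric consequence.

**Lemma 3.2.** *We have $\mathbb E\|G\|\le C$, and the points can be relabelled so that*
$$\sum_{i=1}^{N-1}\rho(i,i+1)^p\le CNr^p.\tag{3.5}$$

*Proof.* (a) Let $a_k$ be the expected seminorm of the vector of counts of $k$ i.i.d. samples from $u$. This sequence is subadditive, and is nondecreasing by Jensen's inequality. By (3.2) and (3.3), $a_N\le2$, so $a_k\le2\lceil k/N\rceil$.

Taking $k$ to be Poisson with mean $N$, we find $\mathbb E\|V\|\le4$ for a vector $V$ of i.i.d. Poisson$(1)$ variables. So $\mathbb E\|V-V'\|\le8$ for an independent copy $V'$. Since $\mathbb P(|G_1|>s)\le C\,\mathbb P(|V_1-V_1'|>s)$ for all $s>0$, the comparison principle for symmetric multipliers [LT, Lemma 4.6] gives $\mathbb E\|G\|\le8C$.

(b) Let $\mathcal C_s$ be the family of connected components of the graph with edges $\{\rho^p\le s\}$. Any plan from $y$ to $y'$ puts mass at least $\frac12\sum_{B\in\mathcal C_s}|y(B)-y'(B)|$ on $\{\rho^p>s\}$. Integrating in $s$ and using the definition of the seminorm, we obtain
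$$\int_0^\infty\sum_{B\in\mathcal C_s}|z(B)|\,ds\le4Nr^p\|z\|\qquad\text{when }\bar z=0.$$
For $z=G-\bar G\mathbf 1$ and $\emptyset\ne B\ne[N]$, the variable $z(B)$ has variance at least $1/2$, so $\mathbb E|z(B)|\ge1/2$. Hence
$$\int_0^\infty(|\mathcal C_s|-1)\,ds\le CNr^p.$$
By Kruskal's algorithm, the left side is the weight of a minimal spanning tree for the weights $\rho^p$.

(c) We order this tree as in [S]. Traverse it depth first, so that each edge is crossed twice. Mark the first visit to each vertex of even depth and the last visit to each vertex of odd depth. Every step leaving a vertex of odd depth begins or ends with a marked visit. So consecutive marked visits are at most three steps apart. If the vertices are labelled in the order of their marks, the sum in (3.5) is at most $2\cdot3^{p-1}$ times the weight of the tree. ∎

We keep this labelling. For $1\le m\le N$, split $[N]$ into consecutive intervals $B_1,\dots,B_J$ with $m\le|B_j|<2m$. Let $\Pi_m$ replace a vector by its average on each $B_j$. Jensen's inequality gives $\mathbb E\|\Pi_mG\|\le\mathbb E\|G\|\le C$. Every interval $B$ satisfies
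$$\operatorname{diam}(B)^p\le|B|^{p-1}\sum_{i,i+1\in B}\rho(i,i+1)^p.\tag{3.6}$$
Moving mass within each $B_j$, we therefore have, for any random vector $Z$,
$$\mathbb E\,\mathcal T(Z^\pm,\Pi_mZ^\pm)\le Cm^pNr^p\max_i\mathbb E|Z_i|.\tag{3.7}$$

The main result of this section controls the block averages.

**Proposition 3.3.** *Let $\Sigma$ be a positive semidefinite matrix and $b>0$. Let $Z$ be a random vector with $\mathbb Ee^{\langle a,Z\rangle}\le e^{\langle a,\Sigma a\rangle}$ for $|a|_\infty\le1/b$. Then for $q\ge1$,*
$$\big(\mathbb E\|\Pi_mZ\|^q\big)^{1/q}\le C_q\Big(\mathbb E\|\Pi_m\Sigma^{1/2}G\|+b\,\frac{1+\log m}{\sqrt m}\Big).$$
*If $\Sigma\le\sigma^2I$, then $\mathbb E\|\Pi_m\Sigma^{1/2}G\|\le C\sigma$.*

We need a known chaining estimate. Let $g,\Gamma,\Gamma'$ be independent vectors in $\mathbb R^J$ with i.i.d. coordinates, standard normal for $g$ and standard exponential for $\Gamma,\Gamma'$.

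**Lemma 3.4.** *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^J$, $\Sigma\ge0$ and $b\ge0$. Suppose that $\|\langle a,Y\rangle\|_{L^s}\le\sqrt s\,|\Sigma^{1/2}a|+bs|a|_\infty$ for all $a\in\mathbb R^J$ and $s\ge1$. Then*
$$\big(\mathbb E\|Y\|_*^q\big)^{1/q}\le C_q\big(\mathbb E\|\Sigma^{1/2}g\|_*+b\,\mathbb E\|\Gamma-\Gamma'\|_*\big).$$

Indeed, let $T$ be the polar of the unit ball of $\|\cdot\|_*$. Generic chaining for mixed tails [D, Theorem 3.5] bounds the left side by $C_q\big(\gamma_2(T,|\Sigma^{1/2}\cdot|)+b\gamma_1(T,|\cdot|_\infty)\big)$. By Talagrand's lower bounds for Gaussian [T1] and exponential [T2] processes, these two functionals are at most universal multiples of the two expectations on the right.

*Proof of Proposition 3.3.* The last assertion holds because the expected seminorm of a centered Gaussian vector increases with its covariance.

For $y\in\mathbb R^J$, put $\iota y:=\sum_jy_j1_{B_j}/|B_j|$ and $\|y\|_*:=\|\iota y\|$. The vector $Y$ of block sums of $Z$ has $\iota Y=\Pi_mZ$. Up to a universal factor, it satisfies the hypothesis of Lemma 3.4 with the covariance of the block sums of $\Sigma^{1/2}G$. So it suffices to prove
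$$\mathbb E\|\Gamma-\mathbf 1\|_*\le C(1+\log m)/\sqrt m.\tag{3.8}$$
The block sums of $G$ have variance at least $m$, so
$$\mathbb E\|g\|_*\le m^{-1/2}\,\mathbb E\|\Pi_mG\|\le Cm^{-1/2}.\tag{3.9}$$

(a) We make a Calderón–Zygmund decomposition of $\Gamma$. Form a binary tree of subintervals of $[J]$, splitting each interval of length $k\ge2$ into parts of lengths $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Let $L:=4+4p\log m$, and call a node $I$ *heavy* if $\Gamma(I)>L|I|$. Let $\mathcal P$ be the partition into maximal heavy nodes and the remaining singletons. Let $\tilde\Gamma$ be obtained by averaging $\Gamma$ on each member of $\mathcal P$.

For each fixed partition $\mathcal P_0$, the event $\{\mathcal P=\mathcal P_0\}$ is determined by the sums $\Gamma(I)$, $I\in\mathcal P_0$. By exchangeability, $\tilde\Gamma$ is therefore the conditional expectation of $\Gamma$ given $\mathcal P$ and these sums.

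If the root is heavy, then $\tilde\Gamma=\bar\Gamma\mathbf 1$. Otherwise $0\le\tilde\Gamma\le3L$, since a node has at least one third of the length of its parent. In both cases $Y':=\tilde\Gamma-\bar\Gamma\mathbf 1$ satisfies $|Y'|_\infty\le3L$.

(b) By Jensen's and Bernstein's inequalities,
$$\|\langle a,Y'\rangle\|_{L^s}\le\|\langle a-\bar a\mathbf 1,\Gamma-\mathbf 1\rangle\|_{L^s}\le C(\sqrt s\,|a|+s|a|_\infty).$$
Apply this to the coordinates of $a$ with $|a_j|\le|a|/\sqrt s$. The other coordinates have $\ell^1$-norm at most $\sqrt s\,|a|$, and for them we use $|Y'|_\infty\le3L$. We obtain $\|\langle a,Y'\rangle\|_{L^s}\le CL\sqrt s\,|a|$. By Lemma 3.4 with $b=0$ and by (3.9),
$$\mathbb E\|Y'\|_*\le CL/\sqrt m.$$
Moreover,
$$\mathbb E\|(\bar\Gamma-1)\mathbf 1\|_*\le J^{-1/2}\|\mathbf 1\|_*\le2\,\mathbb E\|\bar g\mathbf 1\|_*\le2\,\mathbb E\|g\|_*\le C/\sqrt m.$$

(c) It remains to bound $\Gamma-\tilde\Gamma$. For a node $I$ of length $k$,
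$$\mathbb E\big[\Gamma(I);\ I\text{ heavy}\big]\le4e^{-Lk/4}\,\mathbb Ee^{\Gamma(I)/2}\le4(2/e)^km^{-p}.$$
We can transport $\iota\Gamma$ to $\iota\tilde\Gamma$ within the intervals $\bigcup_{j\in I}B_j$, for $I$ maximal heavy. Such an interval has at most $2m|I|$ points. The nodes whose interval contains a given pair $i,i+1$ have distinct lengths. By (3.6) and (3.5),
$$\mathbb E\,\mathcal T(\iota\Gamma,\iota\tilde\Gamma)\le CNr^p\sum_{k\ge1}(2/e)^km^{-p}(2mk)^{p-1}\le CNr^p/m.$$
Since $|\iota\tilde\Gamma|_\infty\le(3L+\bar\Gamma)/m$, inequality (3.3) gives $\mathbb E\|\Gamma-\tilde\Gamma\|_*\le CL/m$. Together with (b), this proves (3.8). ∎

## 4 Coupling with independent samples

From now on, constants $c,C$ may also depend on $c_0$ and $\kappa_0$.

### 4.1 Estimates on the transition operator

The first lemma is a version of the Bernstein inequality for Markov chains [Le, LP].

**Lemma 4.1.** *Under $(A_1)$, if $\|f\|_\infty\le c$ then $\mathbb E\exp\sum_{k=1}^n\big(f(X_k)-\mu(f)\big)\le\exp\big(Cn\mu(f^2)\big)$.*

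*Proof.* We may assume $\mu(f)=0$. By Hölder's inequality over the residue classes modulo a fixed integer, we may assume $\|P-\mu\|\le1/2$ and $\|f\|_\infty\le1/2$. Then $\langle\phi,P\phi'\rangle^2\le B(\phi)B(\phi')$, where $B(\phi):=\frac12(\mu(\phi)^2+\mu(\phi^2))$.

Put $v:=2e^{-f}-1$ and $\Lambda:=\mu(1/v)$. Since $e^{2f}\le1/v\le1+2f+Cf^2$, we have $1\le\mu(e^f)\le\Lambda\le1+C\mu(f^2)$. Schwarz's inequality gives $\mu(\phi)^2\le\Lambda\mu(v\phi^2)$, so $B(\phi)\le\Lambda\mu(e^{-f}\phi^2)$. Hence $\|e^{f/2}Pe^{f/2}\|\le\Lambda$, and the expectation equals
$$\big\langle e^{f/2},(e^{f/2}Pe^{f/2})^{n-1}e^{f/2}\big\rangle\le\Lambda^n.\qquad∎$$

The next lemma relates $(A_2)$ to the uniformly integrable operators studied in [Wu, GW], where compactness criteria like (2) can be found.

**Lemma 4.2.**

1. *If $(A_2)$ holds or $P^\theta$ is compact, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that*
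$$\|P^\theta f\|_2\le\varepsilon\|f\|_2+C_\varepsilon\|f\|_1,\qquad f\in L^2(\nu).\tag{4.1}$$
2. *If $(A_2)$ holds and $P(x,\cdot)^\theta\ll\nu$ for $\mu$-a.e. $x$, then $P^\theta$ is compact.*

*Proof.* (1) Let $P^\theta$ be compact. Conditional expectations along a generating sequence of finite partitions converge strongly to the identity. So there is a finite partition $\mathcal A$ of $M$ into sets of positive measure such that
$$\|P^\theta f\|_2\le\varepsilon\|f\|_2+\Big(\sum_{A\in\mathcal A}\nu_A(f)^2\Big)^{1/2}.\tag{4.2}$$
This implies (4.1).

Now assume $(A_2)$, and let $h\ge0$ with $\mu(h>0)\le\delta$. Integration over level sets gives $\mathbb E[h(X_0)^2\wedge h(X_1)^2]\le\psi(\delta)\mu(h^2)$. By Schwarz's inequality, $\langle h,Ph\rangle\le\sqrt{2\psi(\delta)}\,\mu(h^2)$.

Let $f,g\ge0$ have norm $1$ in $L^2(\mu)$, and let $s\ge1$. Put $f':=f1_{\{f>s\}}$ and $g':=g1_{\{g>s^2\}}$. Then
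$$\langle g,Pf\rangle\le s^2\|f\|_1+s\|g'\|_1+\langle f'+g',P(f'+g')\rangle\le s^2\|f\|_1+s^{-1}+4\sqrt{2\psi(2s^{-2})}.$$
This proves (4.1) for $P$, and hence for $P^\theta$. The same proof applies to $P^*$.

(2) Let $k(x,y)$ be the kernel of $P^\theta$ with respect to $\nu$, and let $f_j\to0$ weakly in $L^2(\nu)$. The kernel $k\wedge s$ is Hilbert–Schmidt. The functions $\int(k(x,\cdot)-s)^+\mu(dx)\le1$ tend to $0$ in $L^2(\nu)$ as $s\to\infty$. Thus $\|P^\theta f_j\|_1\to0$. By (4.1) for $P^*$, we get $\|P^*P^\theta f_j\|_2\to0$. Therefore $\|P^\theta f_j\|_2^2=\langle f_j\circ\theta,P^*P^\theta f_j\rangle\to0$. ∎

### 4.2 The coupling

Let $N\ge n$ and $x_1,\dots,x_N\in M$. Equip $[N]$ with the pseudo-metric $\rho(x_i,x_j)$, and regard measures on $[N]$ also as measures on $M$. Let $Q$ be a Markov kernel from $M$ to $[N]$ with $\nu Q=u$. Its cost $\mathfrak e$ is given by
$$\mathfrak e^p:=\int\sum_iQ(x,i)\rho(x,x_i)^p\,\nu(dx).$$
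Given the chain, draw independent labels $I_k$ with law $Q(\theta(X_k),\cdot)$, and let $\eta:=\frac1n\sum_{k=1}^n\delta_{I_k}$. Define $\hat\eta$ from $(\hat X_k)$ in the same way. Then
$$\mathbb E\,\mathbb W_p(\tilde\mu_n^\theta,\eta)^p\le\mathfrak e^p,\qquad\mathbb E\,\mathbb W_p(\hat\mu_n^\theta,\hat\eta)^p\le\mathfrak e^p,\qquad\mathbb W_p(\nu,u)\le\mathfrak e.\tag{4.3}$$
Put $\phi_i:=P^\theta Q(\cdot,i)$ and $S_{ij}:=N\mu(\phi_i\phi_j)$. The map $\sqrt NQ:\mathbb R^N\to L^2(\nu)$ is a contraction, so
$$\langle a,Sa\rangle=N\|P^\theta Qa\|_2^2\le|a|^2.\tag{4.4}$$

Let $\xi_k$ be standard exponential variables and $\mathcal N_i$ unit Poisson processes, all independent of each other and of the labelled chain. Put $T_k:=\xi_1+\dots+\xi_k$ and
$$Y_i(t):=\#\{1\le k\le n:\ T_k\le t,\ I_k=i\}+\mathcal N_i\big((t-T_n)^+\big).$$
Use the filtration that reveals $X_0$ at time $0$, the pair $(X_k,I_k)$ at time $T_k$ for $k\le n$, and the paths of the $Y_i$. These counting processes have no common jumps. The intensity of $Y_i$ is $\phi_i(X_{k-1})$ on $(T_{k-1},T_k]$ for $k\le n$, and is $1$ after $T_n$. Let $\Lambda_i$ be its compensator. For bounded predictable $h_i$,
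$$\exp\sum_i\Big(\int_0^th_i\,dY_i-\int_0^t(e^{h_i}-1)\,d\Lambda_i\Big)\tag{4.5}$$
is a nonnegative local martingale. Let $\ell:=n/N$ and
$$V_i:=\int_0^\infty1_{\{\Lambda_i(t)\le\ell\}}\,dY_i(t).$$
For $h_i=-a_i1_{\{\Lambda_i\le\ell\}}$ with $a_i\ge0$, the process (4.5) is bounded. Hence $\mathbb Ee^{-\langle a,V\rangle}=\exp\big(\ell\sum_i(e^{-a_i}-1)\big)$, so the $V_i$ are i.i.d. Poisson$(\ell)$ variables.

The law of $V$ does not depend on the chain. We carry out the same construction for $(\hat X_k)$, marking its objects with a hat. We couple the two constructions so that they share $V$ and are conditionally independent given $V$. Define
$$U:=n\eta-V,\qquad D_i:=\Lambda_i(T_n)-\ell,\qquad R:=U-D.$$
Then
$$n(\eta-\hat\eta)=U-\hat U=D+R-\hat D-\hat R.\tag{4.6}$$
The i.i.d. sequence satisfies $(A_1)$ and has a transition operator of rank one. So all estimates below also apply to the objects with a hat.

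**Lemma 4.3.** *Assume $(A_1)$. Then*
$$\mathbb Ee^{\langle a,D\rangle}\le e^{C\ell\langle a,Sa\rangle}\ \text{ for }|a|_\infty\le c,\qquad\mathbb E|U_i|\le C\sqrt{\ell S_{ii}}.\tag{4.7}$$
*If $\beta\in(0,1]$ and $\max_iS_{ii}\le\beta^2$, then*
$$\mathbb Ee^{\langle a,R\rangle}\le e^{C\beta|a|^2}\ \text{ for }|a|_\infty\le c\sqrt\beta.\tag{4.8}$$

*Proof.* (a) With $g:=P^\theta Qa$, we have $\langle a,D\rangle=\sum_{k=1}^n\xi_kg(X_{k-1})-n\mu(g)$. Integrating out the $\xi_k$ replaces $g$ by $f:=-\log(1-g)$. For $|g|\le1/2$ we have $f\le g+g^2$ and $|f|\le2|g|$. Lemma 4.1 and (4.4) give the first bound in (4.7). In particular $\mathbb ED_i^2\le C\ell S_{ii}$.

The predictable process $H_i(t):=1_{\{t\le T_n\}}-1_{\{\Lambda_i(t)\le\ell\}}$ has constant sign along each path. It satisfies
$$U_i=\int H_i\,dY_i,\qquad\int H_i\,d\Lambda_i=D_i,\qquad\int|H_i|\,d\Lambda_i=|D_i|.$$
Thus $\mathbb E|U_i|\le\mathbb E|D_i|$, which completes (4.7).

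(b) Take $h_i=2a_iH_i$ in (4.5), and use $e^x-1-x\le x^2$ for $|x|\le1$. This gives $\mathbb E\exp\big(2\langle a,R\rangle-4\sum_ia_i^2|D_i|\big)\le1$. By Schwarz's inequality,
$$\big(\mathbb Ee^{\langle a,R\rangle}\big)^2\le\mathbb E\exp\Big(4\sum_ia_i^2|D_i|\Big).$$
Put $v_i:=|a_i|\sqrt{12/\beta}$. We can make $|v|_\infty$ as small as we wish by the choice of $c$. Since $\log\cosh y\ge\frac13(y^2\wedge|y|)$,
$$4a_i^2|x|\le4a_i^2\beta+\log\cosh(v_ix),\qquad x\in\mathbb R.$$
Let $\epsilon$ be a vector of independent random signs. Let $F:=C\operatorname{diag}(v)\,S\operatorname{diag}(v)$, with $C$ from (4.7). Then $0\le F\le\frac14I$ and $\operatorname{tr}F\le12C\beta|a|^2$. By (4.7),
$$\mathbb E\prod_i\cosh(v_iD_i)=\mathbb Ee^{\sum_i\epsilon_iv_iD_i}\le\mathbb Ee^{\langle\epsilon,F\epsilon\rangle}=\mathbb Ee^{\langle\epsilon,(2F)^{1/2}G\rangle}\le\mathbb Ee^{\langle G,FG\rangle}\le e^{2\operatorname{tr}F}.$$
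These three displays give (4.8). ∎

*Proof of Theorem 2.3.* Leaving the common mass of $\eta$ and $\hat\eta$ in place, we have
$$\mathbb W_p(\eta,\hat\eta)^p\le\frac{2^{p-1}}n\sum_i\rho(o,x_i)^p\big(|U_i|+|\hat U_i|\big).$$
By (4.4), $\operatorname{tr}S\le\|P^\theta\|_{HS}^2$. Also $\operatorname{tr}\hat S=1\le\|P^\theta\|_{HS}^2$. So (4.7) and Schwarz's inequality give
$$\mathbb E\,\mathbb W_p(\eta,\hat\eta)^p\le\frac C{\sqrt n}\,\|P^\theta\|_{HS}\Big(\frac1N\sum_i\rho(o,x_i)^{2p}\Big)^{1/2}.$$
Let $N\to\infty$, choosing the points so that $\mathbb W_{2p}(u,\nu)\to0$ and taking $Q$ optimal. The theorem follows from (4.3) and (2.1). ∎

### 4.3 Proof of Theorem 2.1

Fix $K\in\mathbb N$ and let $N=Kn$. Some $n$-point configuration is within distance $w_n$ of $\nu$, and its points may be repeated $K$ times. So we can choose the $x_i$ and $Q$ such that
$$\mathfrak e\le w_n\wedge(e_N+w_n/n).\tag{4.9}$$
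When $p=1$, we also arrange that a label $i$ which receives more than half of its mass from a single point $y$ has $x_i=y$. By the triangle inequality, moving $x_i$ to $y$ does not increase $\mathfrak e$.

Let $r:=4w_n$. By (4.3), $\mathbb E\,\mathbb W_p(\hat\eta,u)^p\le(3w_n)^p$. Since $\hat u_N$ is an average of $K$ copies of $\hat\eta$, condition (3.2) holds, and Section 3 applies.

By (4.1) and (4.4), $|S^{1/2}a|\le\varepsilon|a|+C_\varepsilon|a|_1/\sqrt N$. So for each $\varepsilon>0$ there is $\delta>0$, independent of $n$, such that
$$|S^{1/2}a|\le\varepsilon|a|\quad\text{if $a$ has at most $3\delta N$ nonzero coordinates}.\tag{4.10}$$
In particular, $\max_iS_{ii}\to0$ as $n\to\infty$.

**Lemma 4.4.** *Under the assumptions of Theorem 2.1, $\lim_{n\to\infty}\mathbb E\|\Pi_mS^{1/2}G\|=0$ for each fixed $m$.*

*Proof when $P^\theta$ is compact.* Take $\mathcal A$ from (4.2), and put $v_A:=\sqrt N\,\nu_AQ$. Then $S\le2\varepsilon^2I+2\sum_{A\in\mathcal A}v_A\otimes v_A$, so
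$$\mathbb E\|\Pi_mS^{1/2}G\|\le C\varepsilon+2\sum_{A\in\mathcal A}\|\Pi_mv_A\|.$$
We have $0\le v_A\le N^{-1/2}/\nu(A)$. So (3.3) and (3.7) give $\|v_A-\Pi_mv_A\|\to0$. It remains to show that $\|v_A\|\to0$.

Fix $L\ge1$, and let $\nu':=\nu+LN^{-1/2}(\nu_A-\nu)$. For large $n$ this is a probability measure with $\nu'\le2\nu$. By $(B_1)$, convexity and (3.1), $\mathbb W_p(\nu',\nu)=o(w_n)$. Hence, for large $n$,
$$\mathbb W_p(\nu'Q,u)\le2\mathfrak e+o(w_n)+\mathfrak e\le r.$$
By (3.3), $L\|v_A\|=\|N\nu'Q-\mathbf 1\|\le2$. Since $L$ and $\varepsilon$ are arbitrary, the lemma follows in this case.

*Proof when $p=1$ and $(A_2)$ holds.* By (3.7) and $\max_iS_{ii}\to0$, it suffices to show that $\mathbb E\|S^{1/2}G\|\to0$. We identify a function $f$ on $M$ with the vector $(f(x_i))_i$. Fix $o\in M$, and let $\mathcal L$ be the class of 1-Lipschitz functions vanishing at $o$. Since $\frac1N\sum_i\rho(o,x_i)$ is bounded,
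$$\mathbb E\sup_{f\in\mathcal L}\langle f,z\rangle=Nr\,\mathbb E\|z\|+O(\sqrt N)\qquad\text{for }z=G\text{ and }z=S^{1/2}G.\tag{4.11}$$
By $(B_1)$, $\sqrt N=o(Nr)$. Note also that $\mathfrak e\le w_n\to0$.

(a) Fix $\varepsilon$ and $\delta$ as in (4.10), and a compact set $\mathcal K\ni o$ with $\nu(\mathcal K^c)\le\delta$. Cover $\mathcal K$ by open balls $B(y_j,s_j)$, $1\le j\le k$, such that $\nu(B(y_j,3s_j)\setminus\{y_j\})\le\delta$. Let $\zeta_j$ be the function $(2s_j-\rho(\cdot,y_j))^+$ divided by the sum of all these functions. For a small enough $\tau>0$, the $\zeta_j$ are defined on $\mathcal O:=\{\rho(\cdot,\mathcal K)\le2\tau\}$ and satisfy $\sum_j|\zeta_j(x)-\zeta_j(y)|\le\rho(x,y)/\tau$ there. Put
$$\chi_0:=1\wedge\big(\rho(\cdot,\mathcal K)/\tau-1\big)^+,\qquad\chi_j:=(1-\chi_0)\zeta_j\quad(1\le j\le k).$$
This is a partition of unity on $M$, with $\chi_0=1$ outside $\mathcal O$ and $\sum_{j\ge0}|\chi_j(x)-\chi_j(y)|\le3\rho(x,y)/\tau$.

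By Markov's inequality, the proportion of labels with $\chi_0(x_i)>0$ is at most $\delta+\mathfrak e/\tau$. For $j\ge1$, a label with $\chi_j(x_i)>0$ and $x_i\ne y_j$ receives at least half of its mass from $M\setminus\{y_j\}$. The proportion of such labels is thus at most $2(\delta+\mathfrak e/s_j)$. For large $n$, all these proportions are at most $3\delta$.

(b) Let $\mathcal H$ be the class of 2-Lipschitz functions with $|h|\le5\tau$ on $\mathcal O$. By the Arzelà–Ascoli theorem on $\mathcal K$, we have $\mathcal L\subset\mathcal L_0+\mathcal H$ for a finite set $\mathcal L_0$ of bounded 1-Lipschitz functions. Hence
$$\mathbb E\sup_{f\in\mathcal L}\langle f,S^{1/2}G\rangle\le\sum_{j=0}^k\mathbb E\sup_{h\in\mathcal H}\langle\chi_jh,S^{1/2}G\rangle+O(\sqrt N).$$
For $j\ge1$, the vector $\chi_jh$ is a bounded constant on the labels with $x_i=y_j$. These labels contribute $O(\sqrt N)$, for both $G$ and $S^{1/2}G$. On the remaining labels we use (a), (4.10) and the Sudakov–Fernique inequality. So the last sum is at most
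$$\varepsilon\sum_{j=0}^k\mathbb E\sup_{h\in\mathcal H}\langle\chi_jh,G\rangle+O(\sqrt N)=\varepsilon\,\mathbb E\sup_{h_0,\dots,h_k\in\mathcal H}\Big\langle\sum_j\chi_jh_j,\ G\Big\rangle+O(\sqrt N).$$

(c) Each function $\sum_j\chi_jh_j$ is 17-Lipschitz. Indeed, if $x\in\mathcal O$, its increment between $x$ and $y$ is at most
$$\sum_j|\chi_j(x)-\chi_j(y)|\,|h_j(x)|+\sum_j\chi_j(y)\,|h_j(x)-h_j(y)|\le17\rho(x,y),$$
and outside $\mathcal O$ the function equals $h_0$. Its value at $o$ is bounded. By (4.11),
$$\mathbb E\|S^{1/2}G\|\le17\varepsilon\,\mathbb E\|G\|+o(1).$$
Lemma 3.2 finishes the proof. ∎

*Proof of Theorem 2.1.* (a) We first obtain uniform integrability. The chain $(X_k,I_k)$ satisfies $(A_1)$ with the same constants. By Lemma 4.1, $\mathbb Ee^{\langle a,n(\eta-u)\rangle}\le e^{C|a|^2}$ for $|a|_\infty\le c$. Proposition 3.3 with $m=1$, and (3.4) with $\beta=u$, give
$$\big(\mathbb E\,\mathbb W_p(\eta,u)^{2p}\big)^{1/(2p)}\le CKr.\tag{4.12}$$
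The same holds for $\hat\eta$. Only $(A_1)$ was used here. For later use we note that, with $K=1$ and (4.3), this also gives
$$\tilde w_n\le Cw_n,\qquad n\ge1.\tag{4.13}$$

(b) Let $Z:=n(\eta-\hat\eta)$. Fix $m$ and put $\beta:=m^{-1/2}$. For large $n$ we have $\max_iS_{ii}\le\beta^2$. By (4.8) and Proposition 3.3,
$$\mathbb E\|\Pi_mR\|\le C\Big(\sqrt\beta+\frac{1+\log m}{\sqrt{\beta m}}\Big).$$
By (4.7), Proposition 3.3 and Lemma 4.4,
$$\mathbb E\|\Pi_mD\|\le o(1)+C\,\frac{1+\log m}{\sqrt m}.$$
With (4.6), these imply
$$\limsup_{n\to\infty}\mathbb E\|\Pi_mZ\|\le C(1+\log m)\,m^{-1/4}.\tag{4.14}$$

(c) Since $Z^+\le n\eta$ and $Z^-\le n\hat\eta$, the vectors
$$\eta':=\eta+\frac{\Pi_mZ^+-Z^+}n,\qquad\hat\eta':=\hat\eta+\frac{\Pi_mZ^--Z^-}n$$
are probability measures. By (4.7), $\max_i\mathbb E|Z_i|\to0$. So for fixed $m$, inequality (3.7) gives
$$\mathbb E\,\mathbb W_p(\eta,\eta')^p+\mathbb E\,\mathbb W_p(\hat\eta,\hat\eta')^p=o(r^p).$$
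Moreover $\eta'-\hat\eta'=\Pi_mZ/n$. By (3.4) with $t=K\|\Pi_mZ\|$,
$$\mathbb W_p(\eta',\hat\eta')\le2p\,(t+t^{1/p})\big(r+\mathbb W_p(\hat\eta,u)+\mathbb W_p(\hat\eta,\hat\eta')\big).$$
The coupling does not depend on $m$. Let $n\to\infty$ and then $m\to\infty$. By (4.12) and (4.14), $\mathbb W_p(\eta,\hat\eta)/r\to0$ in probability. By (4.12), the convergence also holds in $L^p$.

Now (4.3) and (4.9) give $d_n\le2e_{Kn}+o(w_n)$. Taking $K=1$ and using (2.1), we get
$$|\tilde w_n-w_n|\le2(w_n\wedge\tilde w_n)+o(w_n),$$
which completes (1). Assertion (2) follows by taking the infimum over $K$. ∎

## 5 Necessity of the conditions

*Proof of Theorem 2.2(1).* Sufficiency is contained in Theorem 2.1. Suppose that $(A_2)$ fails. Then there are $\gamma>0$ and sets $A_j'$ of positive measure such that
$$\mathbb P(X_0\in A_j',X_1\in A_j')\ge2\gamma\mu(A_j'),\qquad\sum_{k>j}\mu(A_k')\le\frac\gamma2\,\mu(A_j').$$
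The sets $A_j:=A_j'\setminus\bigcup_{k>j}A_k'$ are disjoint. Their measures $m_j$ are positive and tend to $0$, and $\mathbb P(X_0\in A_j,X_1\in A_j)\ge\gamma m_j$.

The covariance of $1_{A_j}(X_0)$ and $1_{A_j}(X_k)$ is at least $-m_j(m_j\wedge c_0e^{-\kappa_0k})$. So for large $j$, the asymptotic variance of $1_{A_j}$ satisfies
$$\sigma_j^2\ge m_j\Big(1+2\gamma-3m_j-2\sum_{k\ge2}\big(m_j\wedge c_0e^{-\kappa_0k}\big)\Big)\ge(1+\gamma)m_j.$$
Let
$$a_j(n):=\sqrt{n/m_j}\ \mathbb E|\tilde\mu_n(A_j)-m_j|,$$
and define $\hat a_j(n)$ from $\hat\mu_n$ in the same way. Both are at most $C\wedge2\sqrt{nm_j}$. The central limit theorem holds under $(A_1)$. So as $n\to\infty$,
$$a_j(n)\to\sqrt{2\sigma_j^2/(\pi m_j)},\qquad\hat a_j(n)\to\sqrt{2(1-m_j)/\pi}.$$
Passing to a subsequence of the sets, we may assume that $m_{j+1}\le m_j/4$, and that $a_j(n)$ and $\hat a_j(n)$ are within $1/j$ of their limits for $n\ge1/m_{j+1}$.

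Let $M=\ell^1$ and $\theta:=\big(m_j^{-1/2}1_{A_j}\big)_{j\ge1}$. Then $\nu\in\mathscr P_1(M)$. The range of $\theta$ is the vertex set of a star-shaped tree, so
$$\sqrt n\,\tilde w_n=\sum_ja_j(n),\qquad\sqrt n\,w_n=\sum_j\hat a_j(n).$$
Let $J_n:=\max\{j:\ nm_j\ge1\}$, which tends to infinity. The terms with $j\ge J_n$ have a bounded sum. Hence
$$\sqrt n\,w_n=\big(\sqrt{2/\pi}+o(1)\big)J_n,\qquad\liminf_{n\to\infty}\tilde w_n/w_n\ge\sqrt{1+\gamma}.$$
The first relation gives $(B_1)$. Since $J_{Kn}-J_n$ is bounded, it also gives $w_{Kn}/w_n\to K^{-1/2}$, and hence $(B_2)$. The second relation contradicts (2.2). ∎

*Proof of Theorem 2.2(2).* By Lemma 4.2(2) for the identity map, $(A_2)$ implies compactness; that lemma uses no moment condition. Compactness implies the third statement by Theorem 2.1. The third statement implies $(A_2)$ by part (1). ∎

*Proof of Theorem 2.2(3).* Let $A$ violate $(B_1)$, so that $0<\nu(A)<1$. Put $\Phi(s):=\mathbb W_p(\nu+s(\nu_A-\nu),\nu)^p$. For $\gamma\in(0,1)$, consider
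$$P(x,\cdot):=\gamma\nu+(1-\gamma)\big(1_A(x)\nu_A+1_{A^c}(x)\nu_{A^c}\big).$$
This kernel is reversible, has rank two and satisfies $(A_1)$. Given the sequence $1_A(X_k)$, the mean of $\tilde\mu_n$ is $\nu+s_n(\nu_A-\nu)$, where $s_n:=(\tilde\mu_n(A)-\nu(A))/\nu(A^c)$.

The variable $\sqrt n\,s_n$ is asymptotically normal, with a variance that tends to infinity as $\gamma\to0$. So for any $L\ge1$ we can choose $\gamma$ such that $\mathbb P(s_n\ge Ln^{-1/2})\ge1/3$ for large $n$. By Jensen's inequality, the convexity of $\Phi$ and $\Phi(0)=0$,
$$\tilde w_n^p\ge\mathbb E\,\Phi(s_n)\ge\frac L3\,\Phi(n^{-1/2}).$$
Since $\limsup_n\Phi(n^{-1/2})/w_n^p>0$ and $L$ is arbitrary, the proof is finished. ∎

## 6 Application to the sliced distance and to partially dissipative SPDEs

For a separable Banach space $\mathbb B$, and a probability measure $\lambda$ on the unit sphere of $\mathbb B^*$, the sliced distance of [W26] is
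$$\mathbb W_{2,\lambda}(\alpha,\beta):=\Big(\int\mathbb W_2(\alpha^\theta,\beta^\theta)^2\,\lambda(d\theta)\Big)^{1/2}.$$

**Corollary 6.1.** *Assume $(A_1)$.*

1. *If $P^\theta$ is compact and $\mu^\theta$ is one of the laws in (1.1)–(1.3), then the corresponding limit holds for $\mathbb W_p(\tilde\mu_n^\theta,\mu^\theta)$, with the same constant. For (1.2) with $p=1$, compactness may be replaced by $(A_2)$.*
2. *Let $\mu$ be a Gaussian measure on $E=\mathbb B$, and let $\sigma_\theta^2$ be the variance of $\mu^\theta$. If $P^\theta$ is compact for $\lambda$-a.e. $\theta$, then*
$$\lim_{n\to\infty}\frac n{\log\log n}\,\mathbb E\big[\mathbb W_{2,\lambda}(\tilde\mu_n,\mu)^2\big]=\int\sigma_\theta^2\,\lambda(d\theta).$$

*Proof.* In each case $\sqrt n\,w_n\to\infty$, and $(B_2)$ holds by Remark 2.1(b). Inequality (2.3) follows from the bound of $\mathbb W_p$ by the $H^{-1,p}$-norm [L, Theorem 2] and the Poincaré inequality; for the cube see also [GT]. So Theorem 2.1 gives (1).

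In (2), we obtain the limit $\sigma_\theta^2$ for $\lambda$-a.e. direction by scaling. The constant in (4.13) does not depend on $\theta$, and $\sigma_\theta$ is bounded on the unit sphere. So the dominated convergence theorem applies. ∎

Finally, we consider the equation of [W26, Section 5] in the case of additive noise:
$$dX_t=\{b(X_t)-AX_t\}\,dt+\kappa\,dW_t.\tag{6.1}$$
Here $W$ is a cylindrical Brownian motion on an infinite-dimensional separable Hilbert space $(\mathbb H,|\cdot|)$, and $\kappa>0$. We make the following assumption.

**$(C)$** $A$ is self-adjoint with discrete spectrum $0<\alpha_1\le\alpha_2\le\cdots$, and $\sum_i1/\alpha_i<\infty$. The map $b$ is Lipschitz continuous. There exist $K_0,l>0$ such that
$$\langle x-y,\ b(x)-b(y)-A(x-y)\rangle\le-K_0|x-y|^2\quad\text{if }x-y\in\mathscr D(A),\ |x-y|>l.$$

By [W26, Section 5], the semigroup $P_t$ has a unique invariant law $\mu$. The law of the solution from any starting point converges to $\mu$, and $\|P_t-\mu\|_{L^\infty(\mu)\to L^2(\mu)}\to0$.

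**Theorem 6.2.** *Assume $(C)$, and let $\tilde\mu_n:=\frac1n\sum_{k=1}^n\delta_{X_{kh}}$ for the stationary solution of (6.1).*

1. *There is $h_0>0$ such that, for $h\ge h_0$, the operator $P_h$ is Hilbert–Schmidt and satisfies $(A_1)$. For such $h$ and every $p\in[1,\infty)$, the Wasserstein distance on $\mathbb H$ satisfies*
$$\lim_{n\to\infty}\frac{\mathbb E[\mathbb W_p(\tilde\mu_n,\mu)^p]}{\mathbb E[\mathbb W_p(\hat\mu_n,\mu)^p]}=1.$$
2. *If $b=0$, these conclusions hold for every $h>0$, and*
$$\lim_{n\to\infty}\frac n{\log\log n}\,\mathbb E\big[\mathbb W_{2,\lambda}(\tilde\mu_n,\mu)^2\big]=\frac{\kappa^2}2\int\langle A^{-1}\theta,\theta\rangle\,\lambda(d\theta).$$

*Proof.* (1) We check the hypotheses by the Harnack inequality method of [W17]. Constants now depend on the equation.

Let $X_0=0$, let $O_t$ be the stochastic convolution, and put $v_t:=X_t-O_t$. By $(C)$,
$$\frac d{dt}|v_t|^2\le-K_0|v_t|^2+C(1+|O_t|^2).$$
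Gronwall's and Jensen's inequalities and Fernique's theorem give $\sup_t\mathbb Ee^{\varepsilon|X_t|^2}<\infty$ for some $\varepsilon>0$. Hence $\mu(e^{\varepsilon|\cdot|^2})<\infty$.

Two solutions driven by the same noise satisfy $|X_t^x-X_t^y|\le l\vee e^{-K_0t}|x-y|$. We combine this with the Harnack inequality $(P_1f(x))^2\le P_1f^2(y)\,e^{C|x-y|^2}$, see [W13, Chapter 3]. For $h\ge1$ we get
$$(P_hf(x))^2\le P_hf^2(y)\,\exp\big(Cl^2+Ce^{-2K_0(h-1)}|x-y|^2\big).$$
Integrating in $y$ over a ball of positive $\mu$-measure yields
$$(P_hf(x))^2\le C'\mu(f^2)\,\exp\big(2Ce^{-2K_0(h-1)}|x|^2\big).$$
For large $h$ the last factor is $\mu$-integrable. Then $P_h$ has a kernel in $L^2(\mu\otimes\mu)$. Since $P_t\to\mu$ strongly in $L^2(\mu)$ and $P_h$ is compact, $\|(P_t-\mu)P_h\|\to0$. This implies $(A_1)$.

By Girsanov's theorem, all finite-dimensional projections of $\mu$ are absolutely continuous. Therefore $w_n\ge c_dn^{-1/d}$ for every $d$, with some $c_d>0$. So Theorem 2.3 applies with $\theta=\mathrm{id}$.

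(2) For $b=0$, $\mu$ is the centered Gaussian measure with covariance $\frac{\kappa^2}2A^{-1}$. The Hermite expansion gives
$$\|P_h-\mu\|=e^{-h\alpha_1},\qquad\|P_h\|_{HS}^2=\prod_i\big(1-e^{-2h\alpha_i}\big)^{-1}<\infty.$$
So the last paragraph of (1) applies for every $h>0$, and Corollary 6.1(2) gives the sliced limit. ∎
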